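# On Universal Coding for Exponential Families and Their Information Closures

Claude

*Autonomous unpublished manuscript*

***Abstract*— For every exponential family on $\mathbb R^d$, a Bayes mixture is constructed whose redundancy is at most $\frac d2\ln n+O(1)$ at each member with a mean, and $o(n)$ at each member with a logarithmic moment. For nondegenerate families with $d\geqslant2$, the optimal coefficient of $\ln n$ is found at almost all boundary parameters where the boundary of the parameter domain has nonzero Gauss curvature, or is $C^2$ with curvature of constant rank. A flat direction costs $1/2$ and a curved one $1/(2p)$, where $p\leqslant1$ is the moment index of the source, assumed positive. All families with a given domain admit universal codes if and only if the domain has at most countably many minimal faces. When the domain is open, the first and second reverse information closures of the family admit universal codes, while the third need not.**

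***Index Terms*— Exponential family, information closure, redundancy, universal coding.**

## I. Introduction

Universal coding and the approximation of probability measures (PMs) in information divergence are closely connected. A *code* is a sequence of PMs $W_n$ on $(\mathbb R^d)^n$, and its *redundancy* at a PM $P$ on $\mathbb R^d$ is
$$R_n(P)=D(P^n\|W_n).$$
The code is (weakly) *universal* for a set $\mathcal S$ of PMs if $R_n(P)=o(n)$ for each $P\in\mathcal S$. The reverse information closure (*rI*-closure) of $\mathcal S$ is $cl_{rI}(\mathcal S)=\{P\colon\inf_{Q\in\mathcal S}D(P\|Q)=0\}$. A universal code for $\mathcal S$ exists precisely when $\mathcal S$ lies in the *rI*-closure of a countable set, see [3], [10], [11] and Lemma 4 below.

In the interior of the parameter domain of a $d$-dimensional exponential family, the redundancy $\frac d2\ln n$ is achievable, and it cannot be improved outside a null set [4], [14]. Noncompact parameter sets have been studied from the minimax point of view, for example in [9] and [12]. The members whose parameters lie on the boundary pose a different problem. The usual redundancy bounds [2], [4] need other members close to the source in divergence, but a member without a mean may have infinite divergence from all others. Csiszár and Matúš [7] used PMs without a mean to show that the *rI*-closure of an exponential family can grow when the closure is taken again.

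This paper extends the coding theorem and its converse to the boundary. Section II constructs a code for an arbitrary exponential family. Section III gives a converse for nondegenerate families. The two bounds match at almost all boundary parameters where the curvature has full rank, or where the boundary is $C^2$ with curvature of constant rank. With $f$ flat and $r$ curved directions, the optimal value of $\limsup R_n/\ln n$ there is
$$\frac f2+\frac r{2p},$$
where $p$, assumed positive, is the supremum of the orders $q\leqslant1$ of finite moments. This can exceed $d/2$. For the normal inverse Gaussian family it equals $d-1$.

Section IV characterizes the parameter domains that guarantee a universal code. In particular, some two-parameter family of finite-entropy sources has none. Section V gives the phenomenon of [7] an operational meaning. For a family with open domain, the bound $\frac d2\ln n+O(1)$ survives one *rI*-closure, universality survives two, and neither need survive one more.

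All bounds are pointwise in the source, not uniform. Logarithms are natural, and $C$ denotes a finite constant that may change from line to line.

## II. The code

Let $\mu$ be a nonzero finite Borel measure on $\mathbb R^d$. The function
$$\Lambda(\vartheta)=\Lambda_\mu(\vartheta)=\ln\int e^{\langle\vartheta,x\rangle}\,\mu(dx)$$
is convex and lower semicontinuous. The *exponential family* $\mathcal E_\mu$ has *domain* $\Theta=\{\vartheta\colon\Lambda(\vartheta)<+\infty\}$. Its member $Q_\vartheta=Q_{\mu,\vartheta}$, $\vartheta\in\Theta$, has $\mu$-density $e^{\ell_x(\vartheta)}$, where
$$\ell_x(\vartheta)=\langle\vartheta,x\rangle-\Lambda(\vartheta).$$

Faces of convex sets are understood to be nonempty. For $\vartheta\in\Theta$, let $F(\vartheta)$ be the face of $\Theta$ that has $\vartheta$ in its relative interior, and let
$$N(\vartheta)=\{v\colon\langle v,\tau-\vartheta\rangle\leqslant0\text{ for all }\tau\in\Theta\}$$
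be the normal cone. This cone is orthogonal to $F(\vartheta)-\vartheta$, hence $N(\vartheta)\subseteq N(\tau)$ for $\tau\in F(\vartheta)$. Define the nonnegative integers
$$f=f(\vartheta)=\dim F(\vartheta),\qquad r=r(\vartheta)=d-f-\dim N(\vartheta).$$
At an interior point, $f=d$ and $r=0$. On the boundary of a ball, $f=0$ and $r=d-1$.

*Theorem 1:* There is a PM $\pi$ on $\Theta$ such that the $\mu^n$-densities $w_n$ of the mixtures $W_n=\int Q_\tau^n\,\pi(d\tau)$ satisfy
$$n\ell_a(\vartheta)-\ln w_n(x_1,\dots,x_n)\leqslant\frac{f+r}2\ln n+\frac r2\ln(1+\|a\|)+2\ln\ln(3+\|a\|)+C \tag{1}$$
for every $\vartheta\in\Theta$, $n\geqslant1$ and $x_1,\dots,x_n\in\mathbb R^d$. Here $a=\frac1n\sum x_i$, and $C$ depends only on $\mu$ and $\vartheta$.

The prior $\pi$ is defined through three independent random objects:

- a uniformly chosen subset $J$ of $\{1,\dots,d\}$;
- a scale $\rho$, equal to $2^j$ with probability $1/((j+1)(j+2))$, $j\geqslant0$;
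- a vector $\xi\in\mathbb R^d$ with independent coordinates, each distributed as the equal mixture of the standard normal law and a fixed PM that charges every integer.

Write $\xi_J$ for the vector of coordinates indexed by $J$. Let $\tau(J,\rho,\xi)$ minimize
$$\Lambda(\tau)+\frac\rho2\|\tau-\xi\|^2\quad\text{subject to }\tau\in\Theta,\ \tau_J=\xi_J, \tag{2}$$
and put $\tau(J,\rho,\xi)=0$ if no $\tau$ is feasible. The minimizer exists and is unique by lower semicontinuity and strong convexity. It is measurable in $\xi$ by [15, Theorem 14.37]. Let $\pi$ be its distribution.

The construction is inspired by Dudley's use of nearest-point maps to approximate convex bodies [8]. Priors defined through proximal maps have been used for other purposes in [16].

*Lemma 1:* Let $\vartheta\in\Theta$, $v\in N(\vartheta)$, $a\in\mathbb R^d$ and $\eta=\vartheta+a/\rho+v$. If $\xi_J=\vartheta_J$ then $\tau=\tau(J,\rho,\xi)$ satisfies
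$$\ell_a(\vartheta)-\ell_a(\tau)\leqslant\frac\rho2\sum_{i\notin J}(\xi_i-\eta_i)^2 .$$

*Proof:* Put $\Delta=\tau-\vartheta$. As $\vartheta$ is feasible in (2),
$$\begin{aligned}\Lambda(\tau)-\Lambda(\vartheta)&\leqslant\rho\langle\Delta,\xi-\vartheta\rangle-\tfrac\rho2\|\Delta\|^2\\&=\langle\Delta,a\rangle+\rho\langle\Delta,v\rangle+\rho\langle\Delta,\xi-\eta\rangle-\tfrac\rho2\|\Delta\|^2 .\end{aligned}$$
Here $\langle\Delta,v\rangle\leqslant0$ and $\Delta_J=0$. Maximizing the last two terms over the remaining coordinates of $\Delta$ gives the claim. $\square$

The freedom to choose $v$ allows $\dim N(\vartheta)$ coordinates of $\eta$ to be moved to fixed integers. The prior matches those coordinates exactly, at a bounded cost.

*Proof of Theorem 1:* Fix $\vartheta$ and write $F=F(\vartheta)$, $N=N(\vartheta)$. Choose $J$ with $|J|=f$ so that the span of $F-\vartheta$ projects bijectively onto $\mathbb R^J$. For $s$ near $\vartheta_J$ there is a unique $\vartheta^s\in F$ with $\vartheta^s_J=s$, and it depends affinely on $s$. The function $s\mapsto\Lambda(\vartheta^s)$ is a log-Laplace transform finite near $\vartheta_J$. It is therefore smooth on a closed cube centered at $\vartheta_J$, of some side $\delta>0$. Let $S_n$ be the concentric cube of side $\delta n^{-1/2}$.

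The average of $\vartheta^s$ over $S_n$ is $\vartheta$. By Taylor's formula, the average of $\Lambda(\vartheta^s)$ is at most $\Lambda(\vartheta)+C/n$. Jensen's inequality gives, for all $a$,
$$\int_{S_n}e^{n\ell_a(\vartheta^s)}\,ds\geqslant C^{-1}n^{-f/2}e^{n\ell_a(\vartheta)}. \tag{3}$$
When $f=0$, the integral means evaluation at $\vartheta$.

A vector orthogonal to $F-\vartheta$ that vanishes outside $J$ is zero. Hence there is a set $K$ of $\dim N$ indices, disjoint from $J$, such that the span of $N$ projects bijectively onto $\mathbb R^K$. Let $I$ be the set of the remaining $r$ indices. The image $N_K$ of $N$ is a convex cone with nonempty interior, so it contains arbitrarily large balls.

Given $a$, let $\rho=2^j$, $j\geqslant0$, be the smallest scale with $\rho\geqslant\|a\|$. Then $\rho\leqslant2(1+\|a\|)$ and $j+2\leqslant C\ln(3+\|a\|)$. The vectors $\vartheta^s+a/\rho$ are bounded uniformly in $s\in S_1$ and $a$. Thus one integer vector $z\in\mathbb Z^K$ satisfies
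$$z-(\vartheta^s+a/\rho)_K\in N_K\quad\text{for all }s\in S_1\text{ and all }a.$$
Let $v\in N$ project to this difference, and put $\eta=\vartheta^s+a/\rho+v$. Then $\eta_K=z$, and $\eta$ is bounded uniformly in $s$ and $a$.

Consider those $\xi$ for which $\xi_J=s\in S_n$, $\xi_K=z$, and $\xi_I$ lies in the cube of side $(n\rho)^{-1/2}$ centered at $\eta_I$. Lemma 1, applied to $\vartheta^s$, gives
$$n\ell_a(\tau(J,\rho,\xi))\geqslant n\ell_a(\vartheta^s)-d .$$
The normal density is bounded below on bounded sets, and the event $\xi_K=z$ has a fixed positive probability. Therefore
$$w_n(x_1,\dots,x_n)=\int e^{n\ell_a(\tau)}\pi(d\tau)\geqslant C^{-1}(j+2)^{-2}(n\rho)^{-r/2}\int_{S_n}e^{n\ell_a(\vartheta^s)}\,ds .$$
Together with (3), this proves (1). $\square$

Below, $X,X_1,X_2,\dots$ are independent with the distribution of the source under consideration. The source has a *logarithmic moment* if $E\ln(1+\|X\|)<+\infty$.

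*Corollary 1:* For the code of Theorem 1 and any $P=Q_\vartheta\in\mathcal E_\mu$, the following hold.

(i) If $P$ has a mean then $R_n(P)\leqslant\frac{f+r}2\ln n+O(1)\leqslant\frac d2\ln n+O(1)$.

(ii) If $E\|X\|^q<+\infty$, $0<q\leqslant1$, then $R_n(P)\leqslant\big(\frac f2+\frac r{2q}\big)\ln n+O(\ln\ln n)$.

(iii) If $P$ has a logarithmic moment then $R_n(P)=o(n)$.

*Proof:* The expectation of the left-hand side of (1) is $R_n(P)$. Let $\bar X_n$ be the sample mean. Under the assumption of (ii), Jensen's inequality and the subadditivity of $t^q$ give
$$E\ln(1+\|\bar X_n\|)\leqslant\frac1q\ln\big(1+n^{1-q}E\|X\|^q\big)\leqslant\Big(\frac1q-1\Big)\ln n+C .$$
The iterated logarithm in (1) is bounded by a further use of Jensen's inequality. This proves (ii) and, with $q=1$, also (i).

For (iii), note that for every $t>0$
$$E\ln(1+\|\bar X_n\|)\leqslant E\max_{i\leqslant n}\ln(1+\|X_i\|)\leqslant t+nE\big(\ln(1+\|X\|)-t\big)^+ ,$$
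and the last expectation tends to zero as $t\to\infty$. $\square$

## III. The converse

In this section $d\geqslant2$ and the family is *nondegenerate*: $\mu$ is not concentrated on a hyperplane, and $\Theta$ has nonempty interior. "Almost all" refers to surface measure on the boundary $\partial\Theta$.

The boundary is covered by countably many relatively open pieces. In suitable orthonormal coordinates, each has the form
$$\vartheta(u)=(u,-g(u)),\qquad u\in U, \tag{4}$$
with $g$ convex and Lipschitz on an open ball $U\subseteq\mathbb R^{d-1}$. By Alexandrov's theorem [15, Theorems 13.2, 13.51], at almost every $u$ the function $g$ has a second-order Taylor expansion with a positive semidefinite Hessian $H(u)$. Moreover, $\nabla g$ is differentiable at $u$, relative to the set where it exists, with derivative $H(u)$. The rank of $H(u)$ is the number of nonzero principal curvatures at $\vartheta=\vartheta(u)$, denoted by $\kappa=\kappa(\vartheta)$.

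For a sample $x_1,\dots,x_n$, put
$$M_n=\max\{n,\|x_1\|,\dots,\|x_n\|\},\qquad L_n=\frac{d-1-\kappa}2\ln n+\frac\kappa2\ln M_n .$$

*Theorem 2:* For a nondegenerate family and any code, almost all $\vartheta\in\Theta\cap\partial\Theta$ have the following properties.

(i) If $\kappa=0$ or $Q_\vartheta$ has a logarithmic moment then
$$R_n(Q_\vartheta)\geqslant(1-o(1))\,EL_n\qquad\text{as }n=2^j\to\infty .$$

(ii) If $\kappa\geqslant1$ and $Q_\vartheta$ has no logarithmic moment then $R_n(Q_\vartheta)=+\infty$ for all $n$.

As in Rissanen's converse [14], the proof bounds the volume of the set of parameters compatible with a sample. The additional ingredient is that one large observation $x$ reveals the normal to $\partial\Theta$ at the true parameter with accuracy about $\|x\|^{-1/2}$. We use the Donsker–Varadhan inequality
$$\int\varphi\,dP\leqslant D(P\|V)+\ln\int e^\varphi\,dV,\qquad\varphi\geqslant0. \tag{5}$$

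First the problem is localized. A positive semidefinite matrix $H(u)$ of rank $\kappa$ has a nonsingular principal submatrix indexed by a set $J$ of size $\kappa$. The map
$$\Psi(u)=\big(u_{J^c},(\nabla g(u))_J\big)$$
then has a nonsingular derivative at $u$. Hence, for some integer $c$, the inequality $\|u'-u\|\leqslant c\|\Psi(u')-\Psi(u)\|$ holds at all points $u'$ of differentiability with $\|u'-u\|<1/c$.

Classify the points $u$ by $J$, by $c$ and by an integer bound on $\Lambda(\vartheta(u))$, and split the classes into sets of diameter below $1/c$. Inner regularity shows that $\{u\colon\vartheta(u)\in\Theta\}$ is, up to a null set, a countable union of compact sets $G$ with these properties:

- $H(u)$ exists and has constant rank $\kappa$ on $G$;
- $\Lambda(\vartheta(u))$ is bounded on $G$;
- for some $J$ of size $\kappa$, the restriction of $\Psi$ to $G$ has a Lipschitz inverse.

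Fix such a set $G$ and $0<\varepsilon<1/4$. Call $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$ *aligned* with $u\in G$ if
$$z\neq0\quad\text{and}\quad\|y/z-\nabla g(u)\|\leqslant\|x\|^{\varepsilon-1/2}.$$
Let $B_n(u)$ be the set of those $x$ with $\|x\|>n$ that are not aligned with $u$.

*Lemma 2:* If $u$ is a Lebesgue density point of $G$ then
$$\int_{B_n(u)}(1+\ln\|x\|)\,Q_{\vartheta(u)}(dx)$$
tends to zero faster than any power of $n$.

*Proof:* Constants in this proof may depend on $u$. Let $t$ be large, $t<\|x\|\leqslant2t$, and $v=y-z\nabla g(u)$. If $\|v\|\leqslant t^{(1+\varepsilon)/2}$, then $\|x\|\leqslant\|v\|+C|z|$ implies $|z|\geqslant\|x\|/C$. In that case $\|v\|/|z|\leqslant\|x\|^{\varepsilon-1/2}$, and $x$ is aligned with $u$. Thus every nonaligned $x$ in this shell has $\|v\|>t^{(1+\varepsilon)/2}$.

Put $\delta=t^{-1/2}$, and let $e_i$ be the coordinate vectors of $\mathbb R^{d-1}$. As $u$ is a density point, for large $t$ each ball of radius $\delta/(2\sqrt d)$ centered at some $u\pm\delta e_i$ contains a point $u+h$ of $G$. Fix one such point in each ball. For any $v$, one of these $2(d-1)$ vectors $h$ satisfies $\langle h,v\rangle\geqslant\delta\|v\|/(2\sqrt d)$. For nonaligned $x$ in the shell, this $h$ gives
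$$\begin{aligned}\langle\vartheta(u+h)-\vartheta(u),x\rangle&=\langle h,v\rangle-z\big[g(u+h)-g(u)-\langle\nabla g(u),h\rangle\big]\\&\geqslant t^{\varepsilon/2}/(2\sqrt d)-C,\end{aligned}$$
because $|z|\leqslant2t$ and the bracket is $O(\delta^2)$.

The exponential of the left-hand side has $Q_{\vartheta(u)}$-integral $e^{\Lambda(\vartheta(u+h))-\Lambda(\vartheta(u))}\leqslant C$. By Markov's inequality, the nonaligned part of the shell has probability at most $C\exp(-t^{\varepsilon/2}/(2\sqrt d))$. Summing over $t=n,2n,4n,\dots$, with weights $1+\ln2t$, completes the proof. $\square$

Choose a ball $B$ such that the restriction of $\mu$ to $B$ is not concentrated on a hyperplane. The mean $m(\vartheta)$ of $Q_\vartheta(\cdot|B)$ is the gradient of the log-Laplace transform of this restriction. That transform has a continuous positive definite Hessian on $\mathbb R^d$. Hence, on bounded sets of parameters,
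$$\|\vartheta-\tau\|\leqslant C\|m(\vartheta)-m(\tau)\|. \tag{6}$$
Also, $Q_{\vartheta(u)}(B)\geqslant2b$ for all $u\in G$ and some $b>0$.

Call a sample $x_1,\dots,x_n$ *typical* for $u\in G$ if none of its points is in $B_n(u)$, at least $bn$ of them are in $B$, and
$$\Big\|\sum_{i\colon x_i\in B}\big(x_i-m(\vartheta(u))\big)\Big\|\leqslant n^{1/2+\varepsilon}.$$

*Lemma 3:* The set $A$ of those $u\in G$ for which a given sample is typical has Lebesgue measure at most $Ce^{-(1-2\varepsilon)L_n}$, where $C$ depends neither on $n$ nor on the sample.

*Proof:* For $u,u'\in A$ we have $\|m(\vartheta(u))-m(\vartheta(u'))\|\leqslant2n^{\varepsilon-1/2}/b$. By (6), the diameter of $A$ is at most $Cn^{\varepsilon-1/2}$. This suffices when $M_n=n$.

Otherwise a sample point of norm $M_n$ is aligned with every $u\in A$. Then $\Psi(A)$ lies in a box with $d-1-\kappa$ sides of length $Cn^{\varepsilon-1/2}$ and $\kappa$ sides of length $2M_n^{\varepsilon-1/2}$. The claim follows because $\Psi^{-1}$ is Lipschitz. $\square$

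*Proof of Theorem 2:* Let $\varphi_{n,u}$ equal $(1-2\varepsilon)L_n$ on the samples typical for $u$, and zero elsewhere. Put $Z_n(u)=\int e^{\varphi_{n,u}}dW_n$. Lemma 3 and Fubini's theorem give $\int_GZ_n(u)\,du\leqslant C$ for all $n$. Hence almost every $u\in G$ is a density point at which all $Z_n(u)$ are finite and $\sum_jj^{-2}Z_{2^j}(u)<+\infty$. Fix such a point and let $P=Q_{\vartheta(u)}$. By (5),
$$R_n(P)\geqslant E\varphi_{n,u}-\ln Z_n(u). \tag{7}$$

Given $X_1=x\notin B_n(u)$, the sample is atypical with probability at most $\delta_n$, where $\delta_n$ does not depend on $x$ and decays faster than any power of $n$. Indeed, Lemma 2 bounds the probability that another point falls in $B_n(u)$. Hoeffding's inequality handles the two conditions involving $B$, to which $x$ makes a bounded contribution.

In case (i), use $L_n\leqslant d\ln n+\kappa\sum_i\ln^+\|X_i\|$. By symmetry, the contribution of atypical samples to $EL_n$ is at most
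$$Cn\Big[\delta_nE\big(1+\kappa\ln^+\|X\|\big)+\int_{B_n(u)}(1+\ln\|x\|)\,P(dx)\Big],$$
which tends to zero. For large $n=2^j$, (7) now yields
$$R_n(P)\geqslant(1-2\varepsilon)EL_n-2\ln j-1 .$$
Since $EL_n\geqslant\frac12\ln n$, assertion (i) follows when $\varepsilon$ runs through a sequence tending to zero.

In case (ii), for large $n$,
$$E\varphi_{n,u}\geqslant\frac{(1-2\varepsilon)(1-\delta_n)}2\int_{\mathbb R^d\setminus B_n(u)}\ln^+\|x\|\,P(dx)=+\infty$$
by Lemma 2. Thus $R_n(P)=+\infty$ for large $n$. To cover every $n$, let $V_k$ be the first marginal of $W_k$, and apply this conclusion to each of the countably many product codes $(V_k^n)_{n\geqslant1}$. For almost all parameters in case (ii), it gives $R_k(P)\geqslant D(P\|V_k)=+\infty$ for all $k$. $\square$

The *moment index* $p=p(\vartheta)$ is the supremum of those $q\in[0,1]$ for which $\|x\|^q$ is $Q_\vartheta$-integrable.

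*Corollary 2:* For a nondegenerate family, let $\Gamma$ be the set of those $\vartheta\in\Theta\cap\partial\Theta$ at which $\kappa=r$, and $p$ and $r$ are not both zero. Every code satisfies
$$\limsup_{n\to\infty}\frac{R_n(Q_\vartheta)}{\ln n}\geqslant\frac f2+\frac r{2p} \tag{8}$$
for almost all $\vartheta\in\Gamma$, the right-hand side being $+\infty$ if $p=0$. The code of Theorem 1 satisfies the reverse inequality for all $\vartheta\in\Gamma$.

*Proof:* The last assertion follows from Corollary 1(ii). Where $\kappa$ is defined, $N(\vartheta)$ is a ray, so $f+r=d-1$. By Theorem 2, it remains to show that $\limsup E\ln M_n/\ln n\geqslant1/p$ along the powers of two. This is trivial if $p=1$.

If $p<q<1$ then $\Pr\{\|X\|>n^{1/q}\}>1/n$ for infinitely many powers of two $n$, since otherwise all moments of order below $q$ would be finite. For such $n$ and any fixed power of two $k$, we have $M_{kn}>n^{1/q}$ with probability at least $1-e^{-k}$. The upper limit is therefore at least $(1-e^{-k})/q$. Let $k\to\infty$ and $q\searrow p$. $\square$

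*Remark 1:* Since $g$ is affine along a face, always $\kappa\leqslant r\leqslant d-1$. Thus $\kappa=r$ wherever the Gauss curvature is nonzero.

Equality also holds at almost all points of $\Theta$ in a piece (4) where $g$ is $C^2$ with Hessian of constant rank $\kappa$. There the level sets of $\nabla g$ are convex, and by the constant rank theorem they form a $C^1$ foliation with leaves of dimension $d-1-\kappa$. The map (4) is affine on each leaf, so $\{u\colon\vartheta(u)\in\Theta\}$ meets the leaf in a convex set. By Fubini's theorem, almost every such $u$ is interior to that set relative to its leaf. This gives $f\geqslant d-1-\kappa$, that is, $r\leqslant\kappa$.

At points with $\kappa<r$, the bounds of Theorems 1 and 2 need not match, and no exact coefficient is claimed.

*Example 1:* Let $\lambda$ be a PM on $(0,\infty)$ with no finite exponential moment. Let $\gamma_t$ be the centered normal law on $\mathbb R^d$ whose covariance is $t$ times the identity. For $\mu=\int e^{-t/2}\gamma_t\,\lambda(dt)$,
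$$\Lambda(\vartheta)=\ln\int e^{t(\|\vartheta\|^2-1)/2}\,\lambda(dt),$$
and $\Theta$ is the closed unit ball. If $\|\vartheta\|=1$ then $f=0$ and $r=\kappa=d-1$. In this case $Q_\vartheta$ is the law of $X=T\vartheta+\sqrt TZ$, with $T\sim\lambda$ and $Z\sim\gamma_1$ independent. Given $T$, the inequality $\|X\|\geqslant T$ has probability at least $1/2$.

By Corollary 1 and Theorem 2, this family has a universal code if and only if $E\ln(1+T)<+\infty$. When $\lambda$ is the positive stable law of index $1/2$, it is a normal inverse Gaussian family [1]. Then $p=1/2$ on the boundary, and the coefficient in (8) is $d-1$, which exceeds $d/2$ for $d\geqslant3$. Since $ET=+\infty$, each boundary member also has $D(Q_\vartheta\|Q_\tau)=+\infty$ for all $\tau\neq\vartheta$.

## IV. Existence of universal codes

No nondegeneracy is assumed from now on. A face of $\Theta$ is *minimal* if it contains no other face. Every face contains a minimal one, and distinct minimal faces are disjoint. If $\Theta$ is closed and contains no line, its minimal faces are its extreme points.

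*Theorem 3:* Let $\Theta$ be the domain of an exponential family on $\mathbb R^d$.

(i) If $\Theta$ has at most countably many minimal faces then every exponential family with domain $\Theta$ has a universal code, and so does its *rI*-closure.

(ii) Otherwise there is an exponential family with domain $\Theta$ such that every code has, at some member, infinite redundancy for all $n$. If $\Theta$ is closed, this family can be chosen to consist of PMs of finite entropy on a countable set.

Thus every exponential family on $\mathbb R$ has a universal code, while the closed disc gives a counterexample on $\mathbb R^2$.

Two auxiliary facts are needed, and both are essentially known. For the first see [3], [10], [11]. The second is a version of the envelope characterization of extreme points in Choquet theory [13].

*Lemma 4:* For a set $\mathcal S$ of PMs on $\mathbb R^d$, the following are equivalent.

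(a) $\mathcal S$ has a universal code.

(b) Some PM $V$ satisfies $D(P\|V)<+\infty$ for all $P\in\mathcal S$.

(c) $\mathcal S$ is contained in the *rI*-closure of a countable set.

*Proof:* Given a code, let $V_n$ be the first marginal of $W_n$ and $V=\sum2^{-n}V_n$. Then
$$D(P\|V)\leqslant R_n(P)+n\ln2\quad\text{for all }n, \tag{9}$$
so (a) implies (b).

Assume (b). Consider the PMs with $V$-densities proportional to positive rational-valued simple functions on a fixed countable algebra generating the Borel sets. For $P\in\mathcal S$, let $h=dP/dV$, and let $h_k$ be its truncation to $[1/k,k]$. By dominated convergence, $\int\ln(h/h_k)\,dP\to0$ and $\int h_k\,dV\to1$. Each $h_k$ is a limit in $V$-measure of such simple functions with values in $[1/k,k]$. Bounded convergence gives (c).

Finally, the code $W_n=\sum_i2^{-i}P_i^n$ has $R_n(P)\leqslant nD(P\|P_i)+i\ln2$ for every $i$. Hence (c) implies (a). $\square$

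*Lemma 5:* Let $F$ be a face of a compact convex set $K\subseteq\mathbb R^d$, $\vartheta\in F$ and $t>0$. There is an affine function $h$ with $h(\vartheta)>-1$ and $h(\tau)\leqslant-t\operatorname{dist}(\tau,F)$ for all $\tau\in K$.

*Proof:* The convex hull of the graph of $-t\operatorname{dist}(\cdot,F)$ over $K$ is compact. Its only point over $\vartheta$ is $(\vartheta,0)$, because a convex combination of points of $K$ that equals $\vartheta$ involves only points of $F$. Adding the upward vertical ray to this hull gives a closed convex set that does not contain $(\vartheta,-1)$. A strictly separating hyperplane cannot be vertical, and it is the graph of the required function. $\square$

*Proof of Theorem 3:* (i) Choose a point $\vartheta_i$ in each minimal face, and let $V$ be a mixture of the PMs $Q_{\vartheta_i}$ with positive weights. If $P$ is in the *rI*-closure of the family then $D(P\|Q_\vartheta)<+\infty$ for some $\vartheta$. The face $F(\vartheta)$ contains some $\vartheta_i$, so $\vartheta=s\vartheta_i+(1-s)\tau$ with $\tau\in\Theta$ and $0<s<1$. The identity
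$$D(P\|Q_\vartheta)=sD(P\|Q_{\vartheta_i})+(1-s)D(P\|Q_\tau)+\Lambda(\vartheta)-s\Lambda(\vartheta_i)-(1-s)\Lambda(\tau)$$
shows that $D(P\|Q_{\vartheta_i})$ is finite. Then so is $D(P\|V)$, and Lemma 4 applies.

(ii) Let $\Theta$ be the domain of $\mathcal E_\mu$. It is the increasing union of the compact convex sets $\Theta_j=\{\vartheta\colon\|\vartheta\|\leqslant j,\ \Lambda_\mu(\vartheta)\leqslant j\}$. Choose one point from each minimal face. Some $\Theta_{j_0}$ contains uncountably many of these points. After discarding countably many, those in $\Theta_{j_0}$ form a nonempty set $\Xi$ without isolated points.

We construct finite systems of disjoint closed balls centered in $\Xi$, starting with a single ball at stage $j_0$. At stage $j>j_0$, choose $\lceil\exp(8^j)\rceil$ points of $\Xi$ in the interior of each ball of stage $j-1$. List all these points as $\vartheta_1,\dots,\vartheta_k$. Their minimal faces intersect $\Theta_j$ in disjoint faces $F_1,\dots,F_k$ of $\Theta_j$. These are compact, so their mutual distances are at least some $2\delta>0$.

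Lemma 5 with $t=2\delta^{-1}\ln k$ provides affine functions $h_{j,i}$ with $h_{j,i}(\vartheta_i)>-1$. A point of $\Theta_j$ has distance below $\delta$ from at most one $F_i$, whence
$$\sum_ie^{h_{j,i}/2}\leqslant2\quad\text{on }\Theta_j. \tag{10}$$
The balls of stage $j$ are centered at the points $\vartheta_i$. Take them so small that they are disjoint, lie in their parent balls, and $h_{j,i}>-1$ on the $i$th one.

Write $h_{j,i}(\vartheta)=\langle\vartheta,x_{j,i}\rangle+h_{j,i}(0)$. For $i\neq i'$, the difference $h_{j,i}-h_{j,i'}$ is positive at $\vartheta_i$ and negative at $\vartheta_{i'}$. The points $x_{j,i}$ of one stage are therefore distinct.

Let $\nu$ be obtained from $\mu$ by adding the mass $4^{-j}e^{h_{j,i}(0)}$ at $x_{j,i}$, for all $j$ and $i$. This adds $\sum_{j,i}4^{-j}e^{h_{j,i}(\vartheta)}$ to the Laplace transform. By (10),
$$\sum_{j,i}\big(4^{-j}e^{h_{j,i}(\vartheta)}\big)^{1/2}<+\infty,\qquad\vartheta\in\Theta. \tag{11}$$
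As $0\in\Theta$, the measure $\nu$ is finite, and $\mathcal E_\nu$ has domain $\Theta$.

Given a code, take $V$ as in (9). Select nested balls, one at each stage, whose associated points $x_j$ satisfy $V(\{x_j\})\leqslant\exp(-8^j)$. This is possible because each ball has at least $\exp(8^j)$ successors, with distinct associated points. By compactness, some $\vartheta\in\Theta_{j_0}$ lies in all the selected balls. For $P=Q_{\nu,\vartheta}$ and $c=e^{-1-\Lambda_\nu(\vartheta)}$ we have $P(\{x_j\})\geqslant c\,4^{-j}$. Passing to the partition into $\{x_j\}$ and its complement,
$$D(P\|V)\geqslant P(\{x_j\})\ln\frac1{V(\{x_j\})}-\ln2\geqslant c\,2^j-\ln2$$
for every $j>j_0$. By (9), $R_n(P)=+\infty$ for all $n$.

If $\Theta$ is closed, write it as $\{\vartheta\colon g_l(\vartheta)\leqslant0,\ l\geqslant1\}$ with affine functions $g_l$, each occurring infinitely often in the sequence. Start the construction from the discrete measure $\mu$ with Laplace transform $\sum_l\exp(l^2g_l(\vartheta)-l)$. This series diverges outside $\Theta$, and on $\Theta$ even the square roots of its terms are summable. With (11), every $P\in\mathcal E_\nu$ is then discrete and satisfies $\sum_xP(\{x\})^{1/2}<+\infty$. Hence its entropy is finite. $\square$

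## V. Information closures

Let $cl^2_{rI}$ and $cl^3_{rI}$ denote the *rI*-closure applied two and three times.

*Theorem 4:* (i) If an exponential family $\mathcal E_\mu$ on $\mathbb R^d$ has an open domain then a single code satisfies
$$\begin{aligned}R_n(P)&\leqslant\tfrac d2\ln n+O(1)&&\text{for each }P\in cl_{rI}(\mathcal E_\mu),\\R_n(P)&=o(n)&&\text{for each }P\in cl_{rI}^2(\mathcal E_\mu).\end{aligned}$$

(ii) There is an exponential family $\mathcal E_\mu$ on $\mathbb R^5$ with open domain for which every code has the following two properties. For each $\alpha<1$, some $P\in cl^2_{rI}(\mathcal E_\mu)$ has $\limsup n^{-\alpha}R_n(P)=+\infty$. Some $P\in cl^3_{rI}(\mathcal E_\mu)$ has $R_n(P)=+\infty$ for all $n$.

The proof uses the extension $ext(\mathcal E_\mu)$ of Csiszár and Matúš. It is a union of exponential families on $\mathbb R^d$, one for each face of the convex core of $\mu$, and there are at most countably many such faces [5]. It contains $\mathcal E_\mu$ and equals its own *rI*-closure [6, Theorem 2]. The example in (ii) borrows from [7] the device of placing $\mu$ on two parallel hyperplanes.

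*Proof:* (i) All iterated *rI*-closures of $\mathcal E_\mu$ lie in $ext(\mathcal E_\mu)$. Mix, with positive weights, the codes of Theorem 1 for the components of the extension. The redundancy at any member of a component increases by at most a constant, so Corollary 1 remains valid on each component.

Since the domain is open, each $Q\in\mathcal E_\mu$ integrates $e^{\delta\|x\|}$ for some $\delta>0$. Each $P\in cl_{rI}(\mathcal E_\mu)$ has finite divergence from some such $Q$, and (5) with $\varphi=\delta\|x\|$ shows that $P$ has a mean. Each $P\in cl^2_{rI}(\mathcal E_\mu)$ therefore has finite divergence from a PM with a mean. By (5) with $\varphi=\ln(1+\|x\|)$, it has a logarithmic moment. Parts (i) and (iii) of Corollary 1 give the two assertions.

(ii) Let $t_k=\exp(2^k/k)$, let $\gamma_t$ be as in Example 1 on $\mathbb R^2$, and let $\delta_z$ denote the point mass at $z$. On $\mathbb R^2\times\mathbb R^3$, put $\mu=\nu+\nu'$ where
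$$\nu=\sum_{k\geqslant1}2^{-k}e^{-t_k/2}\,\gamma_{t_k}\otimes\delta_{(2^k,k,0)},\qquad\nu'=e^{-\|y\|}dy\otimes\delta_{(0,0,-1)} .$$
For $\vartheta=(\beta,a,b,c)$ with $\beta\in\mathbb R^2$,
$$\Lambda_\nu(\vartheta)=\ln\sum_{k\geqslant1}2^{-k}\exp\big[\tfrac12t_k(\|\beta\|^2-1)+a2^k+bk\big].$$
This is finite whenever $\|\beta\|<1$, and $\Lambda_{\nu'}$ is finite exactly when $\|\beta\|<1$. Thus $\mathcal E_\mu$ has the open domain $\{\|\beta\|<1\}\times\mathbb R^3$.

The PM $Q_{\nu,\vartheta}$ does not depend on $c$ and is denoted by $P_{\beta,a,b}$. For $P\in\mathcal E_\nu$ and $\|\beta\|<1$,
$$D(P\|Q_{\mu,\vartheta})=D(P\|P_{\beta,a,b})+\Lambda_\mu(\vartheta)-\Lambda_\nu(\vartheta)\longrightarrow D(P\|P_{\beta,a,b}) \tag{12}$$
as $c\to+\infty$. Further, suppose that $\tau$ and $\tau+v$ are in the domain of $\mathcal E_\nu$ and that $\langle v,x\rangle$ is $Q_{\nu,\tau}$-integrable. Since $\Lambda_\nu$ is continuous on the segment between them,
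$$D(Q_{\nu,\tau}\|Q_{\nu,\tau+sv})=\Lambda_\nu(\tau+sv)-\Lambda_\nu(\tau)-sE\langle v,X\rangle\longrightarrow0\quad\text{as }s\searrow0. \tag{13}$$

Now let $\|\beta\|=1$ and $a,b\leqslant0$. Then $P_{\beta,a,b}$ is the law of
$$\big(t_k\beta+\sqrt{t_k}\,Z,\ 2^k,\ k,\ 0\big),$$
where $Z\sim\gamma_1$, and the independent index $k$ has probabilities proportional to $2^{-k}e^{a2^k+bk}$. Apply (13) three times.

- If $a<0$, the first two coordinates are integrable. Taking $v=(-\beta,0,0,0)$ and using (12) gives $P_{\beta,a,b}\in cl_{rI}(\mathcal E_\mu)$.
- If $a=0$ and $b<0$, the coordinate $2^k$ is integrable. Taking $v=(0,-1,0,0)$ gives $P_{\beta,0,b}\in cl^2_{rI}(\mathcal E_\mu)$.
- If $a=b=0$, the coordinate $k$ is integrable. Taking $v=(0,0,-1,0)$ gives $P_{\beta,0,0}\in cl^3_{rI}(\mathcal E_\mu)$.

Fix $b\leqslant0$ and put $\sigma=\ln2/(\ln2-b)\in(0,1]$. Project both the sources $P_{\beta,0,b}$ and the code to the first two coordinates of each observation. This cannot increase redundancy. The projected sources are the boundary members in Example 1 with $d=2$ and $\lambda(\{t_k\})$ proportional to $2^{-k/\sigma}$.

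If $b=0$ then $E\ln T=\sum_k1/k=+\infty$. Theorem 2(ii) gives $R_n(P_{\beta,0,0})=+\infty$ for all $n$, for almost all $\beta$.

If $b<0$ then $E\ln T$ is finite. For large $n$ and $k=\lfloor\sigma\log_2n\rfloor$, a projected observation has norm at least $t_k$ with probability at least $1/(Cn)$. Hence
$$E\ln M_n\geqslant\frac{\ln t_k}C\geqslant\frac{n^\sigma}{C\ln n}.$$
By Theorem 2(i), for almost all $\beta$ the redundancy $R_n(P_{\beta,0,b})$ obeys a lower bound of the same order along the powers of two. It remains to choose $b<0$ so close to zero that $\sigma>\alpha$. $\square$

## References

[1] O. E. Barndorff-Nielsen, "Normal inverse Gaussian distributions and stochastic volatility modelling," *Scand. J. Statist.*, vol. 24, pp. 1–13, 1997.

[2] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inform. Theory*, vol. 37, pp. 1034–1054, 1991.

[3] A. R. Barron, L. Györfi, and E. C. van der Meulen, "Distribution estimation consistent in total variation and in two types of information divergence," *IEEE Trans. Inform. Theory*, vol. 38, pp. 1437–1454, 1992.

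[4] B. S. Clarke and A. R. Barron, "Information-theoretic asymptotics of Bayes methods," *IEEE Trans. Inform. Theory*, vol. 36, pp. 453–471, 1990.

[5] I. Csiszár and F. Matúš, "Convex cores of measures on $\mathbb R^d$," *Stud. Sci. Math. Hungar.*, vol. 38, pp. 177–190, 2001.

[6] ——, "Information projections revisited," *IEEE Trans. Inform. Theory*, vol. 49, pp. 1474–1490, 2003.

[7] ——, "On information closures of exponential families: A counterexample," *IEEE Trans. Inform. Theory*, vol. 50, pp. 922–924, 2004.

[8] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, pp. 227–236, 1974.

[9] P. Grünwald and P. Harremoës, "Finiteness of redundancy, regret, Shtarkov sums, and Jeffreys integrals in exponential families," in *Proc. IEEE Int. Symp. Information Theory*, Seoul, Korea, 2009.

[10] L. Györfi, I. Páli, and E. C. van der Meulen, "There is no universal source code for an infinite source alphabet," *IEEE Trans. Inform. Theory*, vol. 40, pp. 267–271, 1994.

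[11] J. C. Kieffer, "A unified approach to weak universal source coding," *IEEE Trans. Inform. Theory*, vol. 24, pp. 674–682, 1978.

[12] N. Merhav, "Statistical physics of coding for the integers," arXiv:2604.00858, 2026.

[13] R. R. Phelps, *Lectures on Choquet's Theorem*, 2nd ed. Berlin, Germany: Springer, 2001.

[14] J. Rissanen, "Universal coding, information, prediction, and estimation," *IEEE Trans. Inform. Theory*, vol. 30, pp. 629–636, 1984.

[15] R. T. Rockafellar and R. J-B Wets, *Variational Analysis*. Berlin, Germany: Springer, 1998.

[16] M. Xu, H. Zhou, Y. Hu, and L. L. Duan, "Bayesian inference using the proximal mapping: Uncertainty quantification under varying dimensionality," *J. Amer. Statist. Assoc.*, vol. 119, 2024.
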